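# A Short Proof of the Error Estimate for Close-loop Control of Neural Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Close-loop control protects a trained neural network by steering its hidden states toward the manifolds occupied by clean data. For linear layers and linear embeddings, Chen, Li and Zhang (2021) bounded the error that survives this correction, using products of oblique projections and a matrix perturbation bound. In this paper, we prove their theorem, including its equality case, by following the two components of a single vector. In input coordinates, the component of the error orthogonal to the data decays by an exact factor at each layer. The other component is controlled by the orthogonality of the feedback to the data subspace. The proof needs no auxiliary lemma. A small change to it also gives a sharper estimate with an optimal coefficient.

## 1 Introduction

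A feed-forward network is a discrete dynamical system, and a corrupted input is an error in its initial condition. The close-loop control neural network (CLC-NN) of Chen et al. (2021) reduces this error during inference. It measures how far each hidden state lies from a learned manifold and adds a control that shortens this distance.

The main theorem of that work bounds the remaining error in the linear case. The difficulty is that a layer need not preserve angles. A control orthogonal to the data at a hidden layer is generally not orthogonal to the data when viewed from the input space. Correcting the error away from the data subspace therefore causes a drift along it, and this drift accumulates over the layers.

### 1.1 Paper Contributions

We read off the drift from the orthogonality relation satisfied by each control. This has two consequences.

- We obtain a short, self-contained proof of Theorem 1 of Chen et al. (2021), with the same hypotheses and constants. Its tools are elementary norm inequalities, a geometric sum and the Pythagorean theorem.
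- We obtain a refinement whose drift coefficient depends only on condition numbers and cannot be improved. The proof of the original theorem does not use this refinement.

## 2 Related Works

**Error Estimates for Close-loop Control.** The closest argument is Appendix A of Chen et al. (2021), which consists of five lemmas, a proposition, a corollary and a final computation. It builds a doubly indexed family of oblique projections, commutes them through the layers, and evaluates the resulting product by induction (Lemmas 3–5). It then compares oblique and orthogonal projections by estimating an inverse Gram matrix (Lemma 6). Finally, it expands a squared sum and bounds three families of cross terms.

We keep from that proof the idea of returning to input coordinates, and our decay identity (6) is implicit in its Lemma 5. The product formula, the inverse Gram matrix and the cross-term expansion are all eliminated.

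Chen et al. (2022) extend the analysis to nonlinear networks through a linear system on tangent spaces. Chen et al. (2024) compute the error of the control that is optimal over the whole horizon, assuming orthogonal layers, in which case there is no drift. Our detailed comparison is with the 2021 proof; we are not aware of a shorter one in later work.

**Orthogonality under Linear Maps.** The relation used in our second step is the familiar normal equation of weighted least squares. The angle bound behind our refinement is a form of Wielandt's inequality (Wielandt, 1953; see Lin & Sinnamon, 2012). We derive the form we need with the classical optimal scaling from Richardson iteration. No result from these works is assumed in our proofs.

## 3 The Linear Close-loop Control Framework

All norms are Euclidean or spectral, and $\kappa(\mathbf A)=\|\mathbf A\|\,\|\mathbf A^{-1}\|$.

**State Subspaces.** Let $\boldsymbol\theta_0,\boldsymbol\theta_1,\ldots\in\mathbb R^{d\times d}$ be invertible, and set
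$$
\overline{\boldsymbol\theta}_0=\mathbf I,\qquad
\overline{\boldsymbol\theta}_s=\boldsymbol\theta_{s-1}\cdots\boldsymbol\theta_0,\qquad
\kappa_s=\kappa(\overline{\boldsymbol\theta}_s),\qquad
\delta_s=\|\mathbf I-\overline{\boldsymbol\theta}_s^T\overline{\boldsymbol\theta}_s\|.
$$
The clean input $\mathbf x_0$ lies in a subspace $Z_\parallel^0\subseteq\mathbb R^d$. The clean state $\mathbf x_s=\overline{\boldsymbol\theta}_s\mathbf x_0$ then lies in the state subspace $Z_\parallel^s=\overline{\boldsymbol\theta}_sZ_\parallel^0$. These are the standing assumptions of Chen et al. (2021); see their Appendix A, in particular Lemma 3.

Let $\mathbf P_s$ be the orthogonal projection onto $Z_\parallel^s$, and let $\mathbf Q_s=\mathbf I-\mathbf P_s$. For a vector $\mathbf v$ in the input space, write $\mathbf v^\parallel=\mathbf P_0\mathbf v$ and $\mathbf v^\perp=\mathbf Q_0\mathbf v$.

**Feedback Control.** For an arbitrary perturbation $\mathbf z$, the controlled trajectory is
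$$
\overline{\mathbf x}_{\epsilon,0}=\mathbf x_0+\mathbf z,\qquad
\overline{\mathbf x}_{\epsilon,s+1}=\boldsymbol\theta_s(\overline{\mathbf x}_{\epsilon,s}+\mathbf u_s).
\tag{1}
$$
As in the original theorem, the control is greedy. Given a regularization $c>0$, it minimizes $\frac12\|\mathbf Q_s(\overline{\mathbf x}_{\epsilon,s}+\mathbf u)\|^2+\frac c2\|\mathbf u\|^2$. This function is strictly convex, and its gradient $\mathbf Q_s(\overline{\mathbf x}_{\epsilon,s}+\mathbf u)+c\mathbf u$ vanishes at
$$
\mathbf u_s=-(1-\alpha)\mathbf Q_s\overline{\mathbf x}_{\epsilon,s},\qquad \alpha=\frac{c}{1+c}.
\tag{2}
$$
We also allow the limiting case $c=0$ in Eq. (2), with the convention $\alpha^0=1$.

## 4 Error Analysis

**Theorem 1** (Chen et al., 2021). *Let $t\ge1$ and $\gamma_t=\max_{s\le t}(1+\kappa_s^2)\delta_s$. Then*
$$
\|\overline{\mathbf x}_{\epsilon,t}-\mathbf x_t\|^2\le
\|\overline{\boldsymbol\theta}_t\|^2\Big(\alpha^{2t}\|\mathbf z^\perp\|^2+\|\mathbf z^\parallel\|^2
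+\gamma_t\|\mathbf z\|^2\big(\gamma_t\alpha^2(1-\alpha^{t-1})^2+2(\alpha-\alpha^t)\big)\Big).
\tag{3}
$$
*If every layer is orthogonal, then*
$$
\|\overline{\mathbf x}_{\epsilon,t}-\mathbf x_t\|^2=\alpha^{2t}\|\mathbf z^\perp\|^2+\|\mathbf z^\parallel\|^2.
\tag{4}
$$

Appendix A contains the complete proof. It explains the estimate as follows.

- In input coordinates, the error orthogonal to the data is exactly $\alpha^t\mathbf z^\perp$, however badly the layers are conditioned.
- The error along the data moves by at most $\beta\|\mathbf z^\perp\|$, where $\beta=\gamma_t(\alpha-\alpha^t)$. The last term in Eq. (3) is $(\beta^2+2\beta)\|\mathbf z\|^2$, which comes from squaring a sum of two numbers.
- The coefficient $\gamma_t$ is larger than necessary. Appendix B replaces it with $\max_{s<t}\frac12(\kappa_s-\kappa_s^{-1})$, which is unchanged when the layers are rescaled.

## 5 Conclusion

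We have derived the linear error estimate for CLC-NN from one decay identity and one orthogonality relation. The same two facts determine the optimal coefficient for the drift along the data subspace. It would be interesting to see whether they also shorten the analysis of curved manifolds.

## References

Zhuotong Chen, Qianxiao Li, and Zheng Zhang. Towards robust neural networks via close-loop control. In *International Conference on Learning Representations*, 2021. arXiv:2102.01862.

Zhuotong Chen, Qianxiao Li, and Zheng Zhang. Self-healing robust neural networks via closed-loop control. *Journal of Machine Learning Research*, 23(319):1–54, 2022.

Zhuotong Chen, Zihu Wang, Yifan Yang, Qianxiao Li, and Zheng Zhang. PID control-based self-healing to improve the robustness of large language models. *Transactions on Machine Learning Research*, 2024. arXiv:2404.00828.

Minghua Lin and Gord Sinnamon. The generalized Wielandt inequality in inner product spaces. *Eurasian Mathematical Journal*, 3(1):72–85, 2012.

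Helmut Wielandt. Inclusion theorems for eigenvalues. *National Bureau of Standards Applied Mathematics Series*, 29:75–78, 1953.

## Appendix A  Proof of Theorem 1

**Preliminaries.** Express the error and the control in input coordinates by writing $\overline{\mathbf x}_{\epsilon,s}-\mathbf x_s=\overline{\boldsymbol\theta}_s\mathbf w_s$ and $\mathbf u_s=\overline{\boldsymbol\theta}_s\mathbf h_s$. Since $\mathbf Q_s\mathbf x_s=\mathbf 0$, Eqs. (1) and (2) become
$$
\mathbf w_0=\mathbf z,\qquad
\mathbf w_{s+1}=\mathbf w_s+\mathbf h_s,\qquad
\mathbf h_s=-(1-\alpha)\,\overline{\boldsymbol\theta}_s^{-1}\mathbf Q_s\overline{\boldsymbol\theta}_s\mathbf w_s.
\tag{5}
$$

**Step 1: The Orthogonal Component.** The vector $\mathbf w_{s+1}-\alpha\mathbf w_s=(1-\alpha)\overline{\boldsymbol\theta}_s^{-1}\mathbf P_s\overline{\boldsymbol\theta}_s\mathbf w_s$ lies in $\overline{\boldsymbol\theta}_s^{-1}Z_\parallel^s=Z_\parallel^0$. Hence $\mathbf w_{s+1}^\perp=\alpha\mathbf w_s^\perp$, and so
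$$
\mathbf w_s^\perp=\alpha^s\mathbf z^\perp.
\tag{6}
$$
Since $\mathbf Q_s\overline{\boldsymbol\theta}_s$ vanishes on $Z_\parallel^0$, only $\mathbf w_s^\perp$ contributes to $\mathbf h_s$ in Eq. (5). Thus $\|\mathbf h_s\|\le\kappa_s(1-\alpha)\alpha^s\|\mathbf z^\perp\|$.

**Step 2: The Parallel Component.** The control $\overline{\boldsymbol\theta}_s\mathbf h_s$ is orthogonal to $\overline{\boldsymbol\theta}_sZ_\parallel^0$, which means that $\mathbf P_0\overline{\boldsymbol\theta}_s^T\overline{\boldsymbol\theta}_s\mathbf h_s=\mathbf 0$. Therefore
$$
\|\mathbf h_s^\parallel\|
=\|\mathbf P_0(\mathbf I-\overline{\boldsymbol\theta}_s^T\overline{\boldsymbol\theta}_s)\mathbf h_s\|
\le\delta_s\kappa_s(1-\alpha)\alpha^s\|\mathbf z^\perp\|.
$$
Sum over $0\le s<t$, using $\delta_0=0$ and $\delta_s\kappa_s\le\gamma_t$. This gives
$$
\|\mathbf w_t^\parallel-\mathbf z^\parallel\|\le\beta\|\mathbf z^\perp\|,\qquad \beta:=\gamma_t(\alpha-\alpha^t).
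\tag{7}
$$

**Step 3: The Total Error.** By Eqs. (6) and (7) and the Pythagorean theorem,
$$
\begin{aligned}
\|\mathbf w_t\|^2
&\le\alpha^{2t}\|\mathbf z^\perp\|^2+\big(\|\mathbf z^\parallel\|+\beta\|\mathbf z^\perp\|\big)^2\\
&\le\alpha^{2t}\|\mathbf z^\perp\|^2+\|\mathbf z^\parallel\|^2+(\beta^2+2\beta)\|\mathbf z\|^2.
\end{aligned}
$$
Since $\|\overline{\mathbf x}_{\epsilon,t}-\mathbf x_t\|\le\|\overline{\boldsymbol\theta}_t\|\,\|\mathbf w_t\|$, this proves Eq. (3). If the layers are orthogonal, then $\beta=0$, so $\mathbf w_t=\mathbf z^\parallel+\alpha^t\mathbf z^\perp$ by Eqs. (6) and (7). In that case $\overline{\boldsymbol\theta}_t$ preserves norms, and Eq. (4) follows. $\square$

## Appendix B  The Optimal Drift Coefficient

The orthogonality relation in Step 2 can be multiplied by any scalar. Choosing the best scalar gives the following refinement.

**Proposition 2.** *Let $t\ge1$ and $\eta_t=\max_{s<t}\frac12(\kappa_s-\kappa_s^{-1})$. Then $\eta_t\le\gamma_t/2$, and*
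$$
\|\overline{\mathbf x}_{\epsilon,t}-\mathbf x_t\|^2\le
\|\overline{\boldsymbol\theta}_t\|^2\Big(\alpha^{2t}\|\mathbf z^\perp\|^2+\big(\|\mathbf z^\parallel\|+\eta_t(\alpha-\alpha^t)\|\mathbf z^\perp\|\big)^2\Big).
\tag{8}
$$
*For every $t\ge2$, equality is attained for any prescribed values of $\alpha$, $\eta_t$, $\|\mathbf z^\parallel\|$ and $\|\mathbf z^\perp\|$.*

*Proof.* Fix $s<t$, and let $m\le M$ be the extreme eigenvalues of $\overline{\boldsymbol\theta}_s^T\overline{\boldsymbol\theta}_s$. For every real $\lambda$ we have $\mathbf h_s^\parallel=\mathbf P_0(\mathbf I-\lambda\overline{\boldsymbol\theta}_s^T\overline{\boldsymbol\theta}_s)\mathbf h_s$. Hence $\|\mathbf h_s^\parallel\|\le\rho\|\mathbf h_s\|$, where
$$
\rho:=\min_\lambda\|\mathbf I-\lambda\overline{\boldsymbol\theta}_s^T\overline{\boldsymbol\theta}_s\|
=\frac{M-m}{M+m}=\frac{\kappa_s^2-1}{\kappa_s^2+1},
$$
the minimum being attained at $\lambda=2/(M+m)$. By Eq. (6), $\mathbf h_s^\perp=-(1-\alpha)\alpha^s\mathbf z^\perp$. Since $\|\mathbf h_s\|^2=\|\mathbf h_s^\parallel\|^2+\|\mathbf h_s^\perp\|^2$, we obtain
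$$
\|\mathbf h_s^\parallel\|\le\frac{\rho}{\sqrt{1-\rho^2}}\|\mathbf h_s^\perp\|
=\tfrac12(\kappa_s-\kappa_s^{-1})(1-\alpha)\alpha^s\|\mathbf z^\perp\|.
$$
As $\kappa_0=1$, summation gives Eq. (7) with $\eta_t$ in place of $\gamma_t$. The first inequality of Step 3 then gives Eq. (8).

Taking $\lambda=1$ shows that $\rho\le\delta_s$. Thus $\frac12(\kappa_s-\kappa_s^{-1})=\rho(1+\kappa_s^2)/(2\kappa_s)\le\gamma_t/2$, and so $\eta_t\le\gamma_t/2$.

For equality, take $d=2$, $k\ge1$ and $a,b\ge0$. Choose the layers so that $\overline{\boldsymbol\theta}_s=\operatorname{diag}(k,1)$ for $1\le s<t$ and $\overline{\boldsymbol\theta}_t=\mathbf I$. Then $\eta_t=\frac12(k-k^{-1})$, which can be any nonnegative number. Set
$$
Z_\parallel^0=\operatorname{span}\{(1,k)^T\},\qquad
\mathbf z^\parallel=a(1,k)^T,\qquad
\mathbf z^\perp=b(k,-1)^T.
$$
For $1\le s<t$, the subspace $Z_\parallel^s$ is spanned by $(1,1)^T$, so Eqs. (5) and (6) give
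$$
\mathbf h_s=(1-\alpha)\alpha^s\,b\,\frac{k^2+1}{2}\,(-k^{-1},1)^T,\qquad
\mathbf h_s^\parallel=(1-\alpha)\alpha^s\,b\,\eta_t\,(1,k)^T.
$$
Also $\mathbf h_0^\parallel=\mathbf 0$. Consequently,
$$
\overline{\mathbf x}_{\epsilon,t}-\mathbf x_t=\mathbf w_t
=\alpha^t\mathbf z^\perp+\big(a+\eta_t(\alpha-\alpha^t)b\big)(1,k)^T,
$$
which attains equality in Eq. (8). $\square$
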